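# The Smallest Bandwidths for Kernel Estimation of the Hazard Rate Function and its Derivatives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel estimators of a hazard rate function and its derivatives are studied when each observation has its own data-dependent bandwidth. The density is assumed bounded, and positive with Hölder smoothness $\beta>2$ around the interval of estimation. For an explicit positive kernel with tail exponent $\beta/(2\beta+1)<\alpha<1/2$, bandwidths of order $n^{-1}\log n$ are constructed with which the plug-in estimators attain the minimax mean-square rates. No symmetric kernel with a power-law tail bound admits a smaller order. For the corresponding kernel with $\alpha=1/2$ the smallest order is $n^{-1}\log^2 n$, and lighter tails cost a power of $n$.**

## I. Introduction

The decision to replace a component depends on its present risk of failure and on how this risk changes with age. If the lifetime has density $f$ and reliability function $s(x)=\int_x^\infty f$, this information is carried by the hazard rate function

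$$\lambda(x)=f(x)/s(x)\tag{1}$$

and its derivatives $\lambda'$, $\lambda''$.

Fuks and Koshkin [1] estimate this triplet by differentiating a smoothed empirical reliability function with bandwidth $h$. Their kernels may have tails with any exponent $\alpha>0$. For the $r$th derivative their theorems require $nh^{2r+1}\to\infty$, so $\lambda''$ needs $h\gg n^{-1/5}$. Their centered limit law for the estimator of $\lambda$ requires $h\ll n^{-1/5}$, so no single bandwidth serves the whole triplet.

We ask how far the condition $nh^{2r+1}\to\infty$ can be weakened. We keep the nonnegative symmetric kernel, the equal weights, the centering at the failure times and the exact differentiation. We only allow the bandwidth to vary between observations.

For smooth densities that are positive around the interval of estimation, the order of the largest bandwidth needed for mean-square consistent estimation of $\lambda'$ and $\lambda''$ is as follows.

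| Tail exponent | Order needed | Necessary for | Sufficient for |
|---|---|---|---|
| $\alpha<1/2$ | $n^{-1}\log n$ | all kernels satisfying (3) | kernel (4) |
| $\alpha=1/2$ | $n^{-1}\log^2n$ | kernels with the regular tail (20) | kernel (4) |
| $1/2<\alpha<1$ | above $n^{-1/2-1/(4\alpha)}$ | all kernels satisfying (3) | not claimed |

The first order is that of the largest gap between neighboring observations in the interval. With a common bandwidth of this order, the variance of the estimator of $f''$ grows almost as $n^4$. With individual bandwidths of this order, the minimax rates are attained if $\alpha$ is close enough to $1/2$.

## II. Synthesis of Estimators

Let $X_1,\dots,X_n>0$ be independent with density $f$. Denote their empirical measure by $\mu_n$ and put $s_{emp}(x)=\mu_n(x,\infty)$.

Fix $\beta>2$, $B\ge1$, and nondegenerate compact intervals $I,J\subset(0,\infty)$ with $I$ in the interior of $J$. The class $\mathcal F$ consists of the densities with $f\le B$ everywhere, $f\ge1/B$ on $J$, and Hölder norm of order $\beta$ on $J$ at most $B$. On $I$, the function $s$ is bounded away from zero uniformly over $\mathcal F$. Throughout, $r$ is an integer with $0\le r<\beta$.

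We estimate $\lambda^{(r)}$ by the $r$th derivative of $\lambda_n$, where

$$s_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_i}\Big),\qquad f_n=-s_n',\qquad\lambda_n=\frac{f_n}{s_n}.\tag{2}$$

The bandwidths $h_i>0$ are measurable functions of the sample and do not depend on $x$. The function $K\in C^{r+1}$ decreases strictly from 1 to 0. The kernel $k=-K'$ is even and satisfies, for some $\alpha>0$,

$$k(x)\le C(1+|x|)^{-1-\alpha}.\tag{3}$$

Every kernel admitted by Theorem 1 of [1] satisfies (3). Equal bandwidths give the estimators (4)–(6) of that paper.

Below, $c$ and $C$ are positive constants independent of $n$, $f$ and $x$. A hat denotes the Fourier transform, $\Longrightarrow$ denotes convergence in distribution, and $\|Y\|_{(q)}=(\mathbf E|Y|^q)^{1/q}$. Fix a real even Schwartz function $L$ with $\hat L=1$ on $[-2,2]$ and $\hat L=0$ outside $[-3,3]$. We write $k_t(x)=k(x/t)/t$ and $L_t(x)=L(x/t)/t$.

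In Sections III–VI we take $0<\alpha\le1/2$ and use the kernel defined by

$$\hat k(\xi)=\kappa(|\xi|^\alpha),\qquad\kappa(u)=\begin{cases}\exp\{-2u/(1-u)\},&0\le u<1,\\0,&u\ge1.\end{cases}\tag{4}$$

**Lemma 1.** *1) If $F\in C^2[0,\infty)$ vanishes on $[2,\infty)$, then $F(|\xi|^\alpha)$ is the transform of a function of $L^1$ norm at most $C\|F\|_{C^2}$.*

*2) The kernel (4) is a smooth positive even density. For some $c_\alpha>0$,*

$$|k^{(j)}(x)|\le C_j(1+|x|)^{-1-\alpha-j},\qquad k(x)=c_\alpha|x|^{-1-\alpha}+O(|x|^{-1-2\alpha}).\tag{5}$$

**Proof.** For $H(\xi)=F(|\xi|^\alpha)$ we have Pólya's representation

$$H(\xi)=\int_0^\infty(1-|\xi|/v)_+\,vH''(v)\,dv.$$

Here $(1-|\xi|/v)_+$ is the transform of the density $(1-\cos vx)/(\pi vx^2)$, and $\int v|H''(v)|dv\le C\|F\|_{C^2}$. This proves 1). For $F=\kappa$ we have $\kappa'<0$ and $\kappa''=4u\kappa/(1-u)^4\ge0$ on $[0,1)$. Hence $H''>0$ on $(0,1)$, and $k$ is a positive density.

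Suppose that $|H^{(i)}(\xi)|\le C_i|\xi|^{p-i}e^{-|\xi|/2}$ for all $i\ge0$ and $\xi\ne0$, where $p>0$. Then the inverse transform of $H$ is $O(|x|^{-1-p})$. To see this, split the integral smoothly at $|\xi|=1/|x|$ and integrate the outer part by parts more than $p+1$ times.

Taking $H=\xi^j(\hat k-\hat L)$ and $p=\alpha+j$ gives the first bound in (5). For the second, take $H=\hat k-\hat L+2|\xi|^\alpha e^{-|\xi|}$ and $p=2\alpha$. The inverse transform of $|\xi|^\alpha e^{-|\xi|}$ is a positive multiple of

$$\operatorname{Re}(1-ix)^{-1-\alpha}=-\sin(\pi\alpha/2)|x|^{-1-\alpha}+O(|x|^{-2-\alpha}).\qquad∎$$

Kernel estimation of the hazard rate goes back to [2]. Individual bandwidths were introduced in [3] and used for bias reduction in [4], [5] and, for hazard rates, [6]. The closest published results known to us are those of Giné and Sang [7]. They obtain minimax uniform rates for densities with four and six derivatives, using bandwidths of order $(n^{-1}\log n)^{1/9}$ and $(n^{-1}\log n)^{1/13}$. A limit law for the first case is given in [8]. Higher orders can be reached by moving the observations [9], or by signed flat-top kernels such as $L$ [10].

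Our bandwidths are far too small to average out the sampling noise. We choose them so that the noise cancels and (2) reproduces a flat-top estimator. The construction borrows the iteration of irregular sampling theory [11] and the error feedback of sigma-delta quantization [12], [13].

## III. Choice of Bandwidths

The first two lemmas of this section are deterministic. Put

$$\ell=\frac{e^{-210}}{B^2(1+\|L'\|_1)}$$

and call the intervals $D_q=[q\ell,(q+1)\ell)$, $q\in\mathbb Z$, *cells*. Let $\mathcal W$ be the set of integrable functions whose transforms vanish outside $[-2,2]$.

For $\phi\in\mathcal W$, Bernstein's inequality gives $\|\phi^{(j)}\|_1\le2^j\|\phi\|_1$. Hence, if a signed measure $\sigma$ has $|\sigma|(D)\le2B\ell$ for every cell $D$, then

$$\sup_x\int|\phi(x-y)|\,|\sigma|(dy)\le2B(\|\phi\|_1+\ell\|\phi'\|_1)\le6B\|\phi\|_1.\tag{6}$$

**Lemma 2.** *Let $\sigma$ be a positive measure giving finite nonzero mass to each cell. There is a linear map $T_\sigma$ from bounded measurable functions to functions constant on cells such that, for all $\phi\in\mathcal W$ and all cells $D$,*

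$$\phi*\big((T_\sigma v)\sigma\big)=\phi*v,\qquad\Big|\int_DT_\sigma v\,d\sigma-\int_Dv\Big|\le\frac{\ell\|v\|_\infty}{60B^2}.$$

**Proof.** For bounded $z$ define the measure $\Pi z=\sum_D(\int_Dz)\,\sigma|_D/\sigma(D)$. Bounding the oscillation of $L(x-\cdot)$ on each cell gives

$$\|L*(z-\Pi z)\|_\infty\le\ell\|L'\|_1\|z\|_\infty.$$

So the equation $z=v+L*(z-\Pi z)$ has a unique bounded solution. It is linear in $v$ and satisfies $\|z-v\|_\infty\le2\ell\|L'\|_1\|v\|_\infty$. Since $\phi*L=\phi$, convolving the equation with $\phi$ gives $\phi*\Pi z=\phi*v$. Define $T_\sigma v$ by $\Pi z=(T_\sigma v)\sigma$. ∎

Let $k^{[t]}$ denote the kernel (4) with bandwidth $(1+t)^{1/\alpha}$. Its transform is $\kappa((1+t)|\xi|^\alpha)$.

**Lemma 3.** *Let $m\ge m_0(\alpha,B,L)$. Suppose that a positive measure $\nu$ and a measurable function $V$ satisfy:*

*1) $\ell/(2B)\le\nu(D)\le2B\ell$ for every cell $D$;*

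*2) on a finite union of cells $J_0$, the measure $\nu$ is a sum of atoms of mass $1/m$;*

*3) $\|V\|_\infty\le2B$, and $|\int_DV-\nu(D)/2|\le\nu(D)/10$ for every cell $D$.*

*Then there are a measure $0\le\nu_0\le\nu$, containing each atom in $J_0$ wholly or not at all, and a function $\tau$, constant on cells and bounded by $m^{-20}$, such that*

$$\int k^{[\tau(y)]}(\cdot-y)\,\nu_0(dy)+k_2*(\nu-\nu_0)=k_2*\nu+(k-k_2)*V+R,\tag{7}$$

*where $\|R^{(j)}\|_\infty\le2^je^{-m^2/2}$ for all $j\ge0$.*

**Proof.** *Step 1: fractional assignment.* Put $w=T_\nu V$. By Lemma 2, $|w-1/2|\le1/10+1/15=1/6$ and

$$(k-k_2)*(w\nu)=(k-k_2)*V.\tag{8}$$

*Step 2: rounding.* Put $M=\lfloor(\log m)/5\rfloor$, so that $12^M\le\sqrt m$. Starting from $w\nu$, we process the cells of $J_0$ from left to right.

Suppose that $D_q$ has current weight $w_q\in[1/4,3/4]$ and atoms $y_1\le y_2\le\cdots$. Give $y_i$ the weight $\lfloor iw_q\rfloor-\lfloor(i-1)w_q\rfloor\in\{0,1\}$. This adds a signed measure $e_q$ whose partial sums are at most $1/m$ in absolute value. A polynomial $P$ of degree less than $M$ has variation at most $2(M-1)\sup_{D_q}|P|$ on $D_q$. Summation by parts therefore gives

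$$|e_q(P)|\le\frac{2M}m\sup_{D_q}|P|.$$

For $1\le j\le M$, let $\pi_j$ be the restriction of $\nu$ to $D_{q+2j}$, normalized to mass one. Then $\pi_j(P)=P(z_j)$ for some $z_j$ in the closure of that cell. We have $|z_i-z_j|\ge|i-j|\ell$, and $|y-z_j|\le3j\ell$ for $y\in D_q$. By Lagrange interpolation,

$$\sup_{D_q}|P|\le\sum_{j=1}^M3^{M-1}\binom Mj|P(z_j)|\le6^M\max_j|\pi_j(P)|.$$

Thus $P\mapsto(\pi_j(P))_j$ is a bijection onto $\mathbb R^M$, and $e_q(P)=\sum_jd_j\pi_j(P)$ for some numbers $d_j$. Choosing $P$ with $\pi_j(P)=\operatorname{sign}d_j$ shows that

$$\sum_j|d_j|\le2M6^M/m\le m^{-1/2}.$$

Subtract $\sum_jd_j\pi_j$ from the current measure and pass to the next cell.

A cell receives at most $M$ such corrections. They change its weight by at most $2BM/(\ell\sqrt m)\le1/12$, so all unrounded weights stay in $[1/4,3/4]$. Call the final measure $\nu_0$. It satisfies $\nu_0(D)\ge\nu(D)/4-1/m\ge\ell/(10B)$ for every cell.

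The error $\eta=\nu_0-w\nu$ satisfies $|\eta|\le\nu$ and is the sum over $q$ of the measures $e_q-\sum_jd_j\pi_j$. Each of these has total variation at most 2, annihilates polynomials of degree less than $M$, and is supported in an interval of length at most $3M\ell$. These intervals overlap at most $3M$ times. Taylor's formula with integral remainder gives, for $\phi\in\mathcal W$,

$$\|\phi*\eta\|_\infty\le6M\frac{(3M\ell)^{M-1}}{(M-1)!}\|\phi^{(M)}\|_1\le\frac{2M}\ell(6e\ell)^M\|\phi\|_1\le m^{-40}\|\phi\|_1.\tag{9}$$

*Step 3: removal of the rounding error.* Put $u=|\xi|^\alpha$ and $\varepsilon=m^{-2}$. Take a smooth function $\chi(u)$ equal to 1 for $u\le1-2\varepsilon$ and to 0 for $u\ge1-\varepsilon$, with $|\chi^{(j)}|\le C\varepsilon^{-j}$ for $j\le2$. For $|t|\le\varepsilon^2$ define $\gamma$, $Q$, $S_t$ by

$$\hat\gamma=u\kappa'(u),\qquad\hat Q=\chi\,\frac{\kappa(u)-\kappa(2^\alpha u)}{u\kappa'(u)},\qquad\hat S_t=\chi\,\frac{\kappa((1+t)u)-\kappa(u)-tu\kappa'(u)}{u\kappa'(u)}.$$

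Define $\tilde Q$ and $\tilde S_t$ by

$$k-k_2=\gamma*Q+\tilde Q,\qquad k^{[t]}=k+t\gamma+\gamma*S_t+\tilde S_t.\tag{10}$$

All these functions belong to $\mathcal W$.

Since $(\log\kappa)'=-2(1-u)^{-2}$, we have for $u\le1-\varepsilon$, $v\ge\max(0,u-\varepsilon^2)$ and $j\le4$

$$|\kappa^{(j)}(v)|\le C\varepsilon^{-2j}\kappa(u),\qquad|(1/\kappa')^{(j)}(u)|\le C\varepsilon^{-2j}/\kappa(u).$$

For $1-\varepsilon<v<1$ this uses the fact that $(1-v)^{-2j}\kappa(v)$ decreases there.

We can write $\hat Q=-\chi\int_1^{2^\alpha}\kappa'(pu)\,dp/\kappa'(u)$ and $\partial_t^2\hat S_t=\chi u\kappa''((1+t)u)/\kappa'(u)$. The transforms of $\tilde Q$ and $\tilde S_t$ contain the factor $1-\chi$, and $\kappa(1-2\varepsilon)=e^{2-m^2}$. Part 1) of Lemma 1 now yields

$$\|Q\|_1+\|\partial_t^2S_t\|_1\le Cm^{16},\qquad\|\tilde Q\|_1+\|\partial_t\tilde S_t\|_1\le Cm^{16}e^{-m^2}.\tag{11}$$

Consider the ball of functions $\tau$ that are constant on cells and bounded by $t_0=m^{-20}$. Put $N(\tau)=\int S_{\tau(y)}(\cdot-y)\,\nu_0(dy)$. Both $S_t$ and $\partial_tS_t$ vanish at $t=0$. Hence $N(0)=0$ and, pointwise,

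$$\sup_{|t|\le t_0}|\partial_tS_t|\le\int_{-t_0}^{t_0}|\partial_t^2S_t|\,dt.$$

By (6) and (11), $N$ has Lipschitz constant at most $Cm^{-4}$ on the ball, in the supremum norm. Also $\|T_{\nu_0}v\|_\infty\le20B\|v\|_\infty$ by Lemma 2, and $\|Q*\eta\|_\infty\le Cm^{-24}$ by (9). Therefore

$$\tau\mapsto-T_{\nu_0}\big(Q*\eta+N(\tau)\big)$$

is a contraction of the ball into itself. By Lemma 2, its fixed point satisfies

$$\gamma*(\tau\nu_0)+\gamma*Q*\eta+\gamma*N(\tau)=0.$$

Together with (8) and (10), this gives (7) with

$$R=\tilde Q*\eta+\int\tilde S_{\tau(y)}(\cdot-y)\,\nu_0(dy).$$

Since $\tilde S_0=0$, we have $\sup_{|t|\le t_0}|\tilde S_t|\le\int_{-t_0}^{t_0}|\partial_t\tilde S_t|\,dt$, and likewise for derivatives in $x$. The bound on $R^{(j)}$ follows from (6), (11) and Bernstein's inequality. ∎

We now define the bandwidths. Let $\Lambda_n=1$ if $\alpha<1/2$, and $\Lambda_n=\log n$ if $\alpha=1/2$. Take a constant $A\ge2$ and put

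$$h=\frac{A\Lambda_n\log n}n,\qquad a=\frac h2,\qquad m=na.\tag{12}$$

Choose a pilot width $b$ with $n^{-1/2}\le b\le n^{-1/(2\beta+1)}$, and put $d=b/a$. Fix a smooth function $0\le\omega\le1$, supported in the interior of $J$ and equal to 1 on an open interval $I_1\supset I$. Set

$$\nu^\circ=\omega\mu_n+(1-\omega)\,dx,\qquad\nu(D)=\nu^\circ(aD)/a.$$

The mean of $\nu^\circ$ has density $f_*=\omega f+1-\omega$. This function takes values in $[1/B,B]$ and has bounded Hölder norm of order $\beta$ on $\mathbb R$. Let $J_0$ be the union of the cells contained in $I_1/a$. Define

$$V=\tfrac12L_d*\nu-\Gamma*\nu,\qquad\hat\Gamma(\xi)=\frac{\hat k(2\xi)\,(1-\hat L(d\xi))}{\hat k(\xi)-\hat k(2\xi)},$$

where $\hat\Gamma=0$ wherever the numerator vanishes. Since $(k-k_2)*\Gamma=k_2-k_2*L_d$, we obtain the identity

$$k_2*\nu+(k-k_2)*V=\tfrac12(k+k_2)*L_d*\nu.\tag{13}$$

Its right side is smoothed at the pilot width.

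Let $\Omega_n$ be the event that the conditions of Lemma 3 hold. On $\Omega_n$, if $X_i/a$ is an atom of $\nu_0$ in $J_0$, put

$$h_i=a\,(1+\tau(X_i/a))^{1/\alpha}.$$

In all other cases put $h_i=h$. The construction consists of explicit operations and convergent iterations, so the $h_i$ are measurable. For large $n$ they all lie in $[h/3,h]$.

Put $\rho_j=(nb^{2j+1})^{-1/2}$ and

$$Z_j(x)=\frac1n\sum_{i=1}^n\Big[\omega(X_i)(L_b)^{(j)}(x-X_i)-\mathbf E\,\omega(X_1)(L_b)^{(j)}(x-X_1)\Big].$$

Rosenthal's inequality gives $\sup_x\|Z_j(x)\|_{(q)}\le C\rho_j$ for each $j\ge0$ and $q\ge2$.

**Lemma 4.** *Let $A$ be sufficiently large. Then $\mathbf P(\Omega_n^c)\le n^{-4\beta-5}$ for all large $n$ and all $f\in\mathcal F$. Moreover, for $x\in I$, $j<\beta$ and $q\ge2$,*

$$\big\|\big(f_n^{(j)}(x)-f^{(j)}(x)-Z_j(x)\big)1_{\Omega_n}\big\|_{(q)}\le C\big[(h/b)^\alpha\rho_j+b^{\beta-j}+h^\alpha\big],\tag{14}$$

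$$\|s_n(x)-s(x)\|_{(q)}\le Ch^\alpha.\tag{15}$$

**Proof.** Let $D(y)$ be the cell containing $y$, and put $\delta=1/(100B)$. For large $n$, the event $\Omega_n$ occurs if the three functions

$$\nu(D(y))/\ell-f_*(ay),\qquad(L_d*\nu)(y)-f_*(ay),\qquad(\Gamma*\nu)(y)\tag{16}$$

are bounded in absolute value by $\delta$. The means of the first two tend to zero uniformly.

The function $\hat\Gamma$ is smooth and supported in $2/d\le|\xi|\le1/2$, and $|\hat\Gamma^{(i)}(\xi)|\le C_i|\xi|^{-\alpha-i}$. Consequently

$$\|\Gamma\|_\infty+\|\Gamma'\|_\infty\le C,\qquad\|\Gamma\|_2^2\le C\Lambda_n,\qquad|\Gamma(y)|\le C_id^{\alpha+i-1}|y|^{-i}\quad(i\ge1).$$

The last bound gives $\int|y|^\beta|\Gamma(y)|dy\le Cd^{\alpha+\beta}$. All moments of $\Gamma$ vanish. By Taylor's formula, the mean of the third function in (16) is therefore bounded by

$$Ca^\beta d^{\alpha+\beta}=Cb^{\alpha+\beta}a^{-\alpha}\le Cm^{-\alpha}\to0.$$

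Here $b^{\alpha+\beta}\le n^{-\alpha}$ because $\alpha\le1/2$.

After centering, each function in (16) is a sum of independent terms bounded by $C/m$, with total variance at most $C\Lambda_n/m$. By Bernstein's exponential inequality, at a given point it exceeds $\delta/4$ in absolute value with probability at most $2e^{-cm/\Lambda_n}=2n^{-cA/2}$. This $c$ does not depend on $A$.

The first function is random on only $O(n)$ cells. The other two, after centering, are $Cn$-Lipschitz and are $o(1)$ for $|y|\ge n^3$. A union bound over a grid of mesh $n^{-2}$ gives $\mathbf P(\Omega_n^c)\le Cn^{5-cA/2}$, which proves the first assertion.

On $\Omega_n$, write (7) in the original units. Its left side differs from $f_n$ only by kernels centered outside $aJ_0$, which is at a distance at least $c$ from $I$. By (5), $|(k_t)^{(j)}(v)|\le Ch^\alpha|v|^{-1-\alpha-j}$ for $t\le h$. These kernels therefore contribute $O(h^\alpha)$ to the $j$th derivative on $I$. The remainder $R$ contributes $O(a^{-j}e^{-m^2/2})=o(h^\alpha)$, since $m\ge\log n$. With $\bar k=(k_a+k_{2a})/2$, identity (13) gives, uniformly on $I$,

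$$f_n^{(j)}=\bar k*Z_j+\bar k*L_b*f_*^{(j)}+O(h^\alpha).$$

Since $Z_j'=Z_{j+1}$, we have $\|Z_j(x-v)-Z_j(x)\|_{(q)}\le C\rho_j\min(1,|v|/b)$. Integrating against $\bar k$ gives

$$\|(\bar k*Z_j-Z_j)(x)\|_{(q)}\le C(h/b)^\alpha\rho_j.$$

Next, $\|L_b*f_*^{(j)}-f_*^{(j)}\|_\infty\le Cb^{\beta-j}$, because the moments of $L$ of positive order vanish. Finally, $\bar k*f_*^{(j)}-f_*^{(j)}$ is $O(h^\alpha)$ if $\beta-j>\alpha$, and is $O(h^{\beta-j}\log n)=O(b^{\beta-j})$ otherwise. This proves (14).

For (15), note that

$$|s_n(x)-s_{emp}(x)|\le\frac1n\sum_iK(|x-X_i|/h).$$

The right side has mean at most $Ch^\alpha\,\mathbf E|x-X_1|^{-\alpha}\le Ch^\alpha$. Both it and $s_{emp}(x)$ deviate from their means by $O(n^{-1/2})$ in the norm $\|\cdot\|_{(q)}$, and $n^{-1/2}\le h^\alpha$. ∎

## IV. Asymptotic Normality

Differentiating (1) shows that

$$\lambda^{(r)}=\frac{f^{(r)}}s+P_r\Big(\frac fs,\dots,\frac{f^{(r-1)}}s\Big),\tag{17}$$

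where $P_0=0$ and $P_r$ is a polynomial whose monomials $\prod_l(f^{(j_l)}/s)$ satisfy $\sum_l(j_l+1)=r+1$. The same identity holds for the estimators.

**Theorem 1.** *Suppose that:*

*1) $f\in\mathcal F$, $x\in I$, and $k$ is the kernel (4) with $\beta/(2\beta+1)<\alpha\le1/2$;*

*2) the bandwidths are those of Section III, with $A$ sufficiently large;*

*3) $nb^5\to\infty$ and $nb^{2\beta+1}\to0$.*

*Then, with the same bandwidths for $r=0,1,2$,*

$$\sqrt{nb^{2r+1}}\,\big[\lambda_n^{(r)}(x)-\lambda^{(r)}(x)\big]\Longrightarrow\mathcal N\Big\{0,\frac{\lambda(x)\|L^{(r)}\|_2^2}{s(x)}\Big\}.$$

**Proof.** The assumptions give $h^\alpha=o(\rho_0)$, $b^{\beta-j}=o(\rho_j)$, $\rho_{j}=o(\rho_{j+1})$ and $\rho_2\to0$. By Lemma 4 and (17),

$$\lambda_n^{(r)}(x)-\lambda^{(r)}(x)=Z_r(x)/s(x)+o_P(\rho_r).$$

The variance of $Z_r(x)/\rho_r$ tends to $f(x)\|L^{(r)}\|_2^2$, and its independent summands are $O((nb)^{-1/2})$. Lindeberg's theorem completes the proof. ∎

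## V. Interval Estimator

As in [1], the square root removes $\lambda$ from the limiting variance. Let $z$ be the standard normal quantile of level $1-p/2$. Under the conditions of Theorem 1, the delta method and (15) show that

$$\Big|\sqrt{\lambda(x)}-\sqrt{\lambda_n(x)}\Big|\le\frac{z\|L\|_2}{2\sqrt{nb\,s_n(x)}}$$

has probability tending to $1-p$. The factor $s_n(x)$ belongs in the denominator, in agreement with formula (15) of [1]; formula (16) there places it in the numerator.

The same curve $s_n$ gives intervals of asymptotic level $1-p$ for the derivatives:

$$\lambda_n^{(r)}(x)\pm z\|L^{(r)}\|_2\sqrt{\frac{\lambda_n(x)}{nb^{2r+1}s_n(x)}},\qquad r=1,2.$$

## VI. Mean-Square Error

In [1] the mean-square error is evaluated after a piecewise-smooth regularization of the ratios. Our estimators need no regularization.

**Theorem 2.** *Suppose that:*

*1) $k$ is the kernel (4) with $0<\alpha\le1/2$;*

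*2) the bandwidths are those of Section III, with $A$ sufficiently large and $b=n^{-1/(2\beta+1)}$.*

*Then, for large $n$, all $h_i$ are at most $h=An^{-1}\log n$ if $\alpha<1/2$, and at most $h=An^{-1}\log^2n$ if $\alpha=1/2$. For every $0\le r<\beta$,*

$$\sup_{f\in\mathcal F}\sup_{x\in I}\mathbf E\big[\lambda_n^{(r)}(x)-\lambda^{(r)}(x)\big]^2\le C\Big(n^{-2(\beta-r)/(2\beta+1)}+h^{2\alpha}\Big).\tag{18}$$

*If $\alpha>\beta/(2\beta+1)$, the term $h^{2\alpha}$ can be dropped.*

**Proof.** Put $Y=|s_n(x)-s(x)|+\sum_{j\le r}|f_n^{(j)}(x)-f^{(j)}(x)|$. Here $\rho_j=b^{\beta-j}$, so Lemma 4 gives $\|Y1_{\Omega_n}\|_{(q)}\le C(\rho_r+h^\alpha)$. On the event $\Omega_n\cap\{s_n(x)\ge s(x)/4\}$, identity (17) bounds the error by $C(Y+Y^{r+1})$. This event contributes at most the right side of (18).

Since $K\ge1/2$ on the negative axis, $s_n\ge s_{emp}/2$. By Hoeffding's inequality and Lemma 4, the complementary event has probability $O(n^{-4\beta-5})$.

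For every sample, $|f_n^{(j)}|\le Cn^{j+1}$. Also $s_n(x)\ge K(3x/h)\ge c/n$, by (5) and the positivity of the $X_i$. Hence $|\lambda_n^{(r)}(x)|\le Cn^{2r+2}$ by (17), and the complementary event contributes $O(1/n)$. ∎

The first term in (18) is the minimax order over all estimators, provided some density $f_0$ satisfies the definition of $\mathcal F$ with $B/2$ in place of $B$. Indeed, compare $f_0$ with $f_0+cb^\beta\psi((\cdot-x)/b)$, where $\psi\in C_c^\infty$, $\int\psi=0$ and $\psi^{(r)}(0)\ne0$. For small $c$ both densities lie in $\mathcal F$, and the Kullback divergence between the two samples is bounded. By (17), the two values of $\lambda^{(r)}(x)$ differ by an amount of order $b^{\beta-r}$. Le Cam's two-point bound [14, Chapter 2] gives the claim.

## VII. Lower Bounds

Now let $k$ be any kernel of Section II. Decreasing $\alpha$ if necessary, we assume (3) with $\alpha<1$. Let $h_i\le h$ be arbitrary measurable bandwidths. The rule that selects them may depend on the true density $f$. Put

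$$\mathcal R_r=\int_I\mathbf E\big[\lambda_n^{(r)}(x)-\lambda^{(r)}(x)\big]^2dx.$$

For a function $g$ define

$$g^\#(y)=\sup_{0<t\le h}|(k_t*g)(y)-g(y)|,\qquad[g]_\alpha=\int\|g(\cdot+v)-g\|_1\,|v|^{-1-\alpha}dv.$$

We have $\int gf_n=n^{-1}\sum_i(k_{h_i}*g)(X_i)$, and $k_t(v)\le Ch^\alpha|v|^{-1-\alpha}$ for $t\le h$. Therefore

$$\Big|\int gf_n-\int g\,d\mu_n\Big|\le\int g^\#d\mu_n,\qquad\|g^\#\|_1\le Ch^\alpha[g]_\alpha.\tag{19}$$

If $\psi$ has compact support and bounded variation, then $[\psi(\cdot/t)]_\alpha=t^{1-\alpha}[\psi]_\alpha<\infty$.

**Lemma 5.** *Let $h\le b\to0$. Let $G=G_n$ be smooth and supported in $[-b,b]$, and suppose that $g=G^{(r)}$ has integral zero. Let $\theta=\theta_n>0$ and $\Delta=\theta\|g\|_2^2$. Suppose that:*

*1) $\theta\|g\|_\infty\le1/(2B)$;*

*2) $n\theta\Delta\to\infty$ and $b^2\|g\|_\infty=o(\Delta)$;*

*3) $\|g^\#\|_1\le\Delta/(32B)$.*

*Then, for large $n$, every $f\in\mathcal F$ and every choice of $h_i\le h$,*

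$$\mathcal R_r\ge\frac{c\,\Delta^2}{b\|G\|_2^2}\,e^{-2Bn\theta\Delta}.$$

**Proof.** Translate $G$ and $g$ to a window $W=[x_0-b,x_0+b]\subset I$. Let $\mathbf P_1$ be the law of a sample from the density $f+\theta g$, which is at most $2B$. The functions $f$ and $\lambda$ are Lipschitz on $I$, so both $\int gf$ and $\int g\lambda$ are $O(b^2\|g\|_\infty)=o(\Delta)$.

Under $\mathbf P_1$, the variable $\int g\,d\mu_n$ has mean $\Delta+o(\Delta)$ and variance at most $2B\|g\|_2^2/n=o(\Delta^2)$. By condition 3) and Markov's inequality, $\int g^\#d\mu_n\le\Delta/4$ with probability at least $3/4$. By (19), $\int gf_n\ge\Delta/2$ with $\mathbf P_1$-probability at least $3/4-o(1)$.

Applying (19) to the indicator of $W$ gives $\mathbf E_1\int_Wf_n\le Cb$. Also $s_n\ge s_{emp}/2\ge c$ on $I$ with $\mathbf P_1$-probability tending to one. On that event,

$$\int g\lambda_n=\frac1{s_n(x_0)}\int gf_n+O\Big(\|g\|_\infty\Big(\int_Wf_n\Big)^2\Big),$$

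and the remainder is $o(\Delta)$ in $\mathbf P_1$-probability. Since $s_n\le1$, the event

$$U=\Big\{\int g(\lambda_n-\lambda)\ge\Delta/4\Big\}$$

has $\mathbf P_1(U)\ge1/2$ for large $n$. This holds uniformly in $f$, $x_0$ and the bandwidths.

The Kullback divergence of $\mathbf P_1$ from $\mathbf P$ is at most $n\theta^2\int g^2/f\le Bn\theta\Delta$. It is at least $\mathbf P_1(U)\log(1/\mathbf P(U))-\log2$. Hence $\mathbf P(U)\ge\frac14e^{-2Bn\theta\Delta}$.

On $U$, integration by parts and the Cauchy–Schwarz inequality give

$$\int_W\big(\lambda_n^{(r)}-\lambda^{(r)}\big)^2\ge\frac{\Delta^2}{16\|G\|_2^2}.$$

Take expectations and sum over at least $c/b$ disjoint windows. ∎

**Theorem 3.** *Let $k$ be a kernel of Section II, $0\le r<\beta$ and $\epsilon>0$. There is $c_0>0$ such that the following hold for all large $n$, every $f\in\mathcal F$ and every measurable choice of bandwidths.*

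*1) If all $h_i\le c_0n^{-1}\log n$, then $\mathcal R_r\ge n^{2r-\epsilon}$.*

*2) Suppose that, for some $c_*\ge0$ and $\delta>0$,*

$$k(x)=c_*|x|^{-3/2}+O(|x|^{-3/2-\delta}),\qquad|x|\to\infty.\tag{20}$$

*If all $h_i\le c_0n^{-1}\log^2n$, then $\mathcal R_r\ge n^{r-1/2-\epsilon}$.*

*3) If (3) holds with $1/2<\alpha<1$ and all $h_i\le n^{-1/2-1/(4\alpha)}$, then $\mathcal R_r\ge n^{r-1/2-\epsilon}$.*

**Proof.** In each part let $h$ be the stated bound on the bandwidths. Take a nonzero smooth even function $\varphi\ge0$ supported in $1/2\le|v|\le1$, and put $\psi=\varphi^{(2r+2)}$.

1) Take $b=A_0h$, $G=b^r\varphi^{(r+2)}(\cdot/b)$ and $\theta=1/(2B\|\psi\|_\infty)$. Then $g=\psi(\cdot/b)$, $\Delta\asymp b$ and $\|G\|_2^2\asymp b^{2r+1}$. By (19), $\|g^\#\|_1\le CA_0^{-\alpha}b$. So Lemma 5 applies for a large constant $A_0$ independent of $c_0$. It gives $\mathcal R_r\ge cb^{-2r}n^{-Cc_0}$. Choose $c_0$ with $Cc_0<\epsilon$.

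2) We may assume $\delta<1/2$. Take $b=n^{-1/2}$ and combine all scales between $h$ and $b$:

$$G(x)=\int_h^bt^{r-3/2}\varphi^{(r+2)}(x/t)\,dt,$$

$$g(x)=\int_h^bt^{-3/2}\psi(x/t)\,dt=|x|^{-1/2}\int_{|x|/b}^{|x|/h}v^{-1/2}\psi(v)\,dv.$$

Integration by parts shows that $\int_0^\infty v^{-1/2}\psi(v)dv>0$. Thus $g$ is a fixed positive multiple of $|x|^{-1/2}$ for $h\le|x|\le b/2$. It is $O(|x|^{-1/2})$ everywhere and vanishes outside $h/2\le|x|\le b$. Hence

$$\|g\|_2^2\asymp\log n,\qquad\|g\|_\infty\le Ch^{-1/2},\qquad\|G\|_2\le Cb^r\log n.$$

We claim that $\|g^\#\|_1\le C\sqrt h$. Put $\mathcal Ag(y)=\int[g(y+v)-g(y)]\,|v|^{-3/2}dv$. The remainder in (20) is at most $C|x|^{-3/2-\delta}$ for all $x\ne0$, so

$$\|g^\#\|_1\le c_*h^{1/2}\|\mathcal Ag\|_1+Ch^{1/2+\delta}[g]_{1/2+\delta}.$$

In the second term, $[g]_{1/2+\delta}\le C\int_h^bt^{-1-\delta}dt\le Ch^{-\delta}$.

For the first term, note that $\mathcal A\psi$ is even, is $O((1+|v|)^{-3/2})$, and has integral zero by Fubini's theorem. So $\Psi(v)=\int_0^v\mathcal A\psi$ satisfies $|\Psi(v)|\le C\min(v,v^{-1/2})$ for $v>0$. By scaling,

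$$\mathcal Ag(x)=\int_h^bt^{-2}(\mathcal A\psi)(x/t)\,dt=\frac{\Psi(|x|/h)-\Psi(|x|/b)}{|x|}.$$

Therefore $\|\mathcal Ag\|_1\le4\int_0^\infty|\Psi(v)|\,dv/v<\infty$, which proves the claim.

Choose $\theta$ so that $\Delta=A_0\sqrt h$, where $A_0$ is a large constant independent of $c_0$. Then $\theta\|g\|_\infty=O(1/\log n)$, $n\theta\Delta\asymp c_0\log n$ and $b^2\|g\|_\infty/\Delta=O(1/(nh))$. Lemma 5 gives

$$\mathcal R_r\ge\frac{c\,h\,n^{-Cc_0}}{b^{2r+1}\log^2n}=c\,c_0\,n^{r-1/2-Cc_0}.$$

Again choose $Cc_0<\epsilon$.

3) Use the function $G$ of part 1) with $b=n^{-1/2}$ and $\theta=(n^{-1}\log n)^{1/4}$. By (19), $\|g^\#\|_1\le Cn^{-3/4}$. Also $\Delta\asymp n^{-3/4}(\log n)^{1/4}$ and $n\theta\Delta\asymp\sqrt{\log n}$. Lemma 5 gives $\mathcal R_r\ge cn^{r-1/2}e^{-C\sqrt{\log n}}$. ∎

By (5), the kernel (4) with $\alpha=1/2$ satisfies (20). Parts 1) and 2) therefore match the two orders of bandwidth in Theorem 2.

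## VIII. Conclusion

For densities in $\mathcal F$, Theorems 1–3 give the following.

1. With individual bandwidths and the kernel (4) with $\alpha<1/2$, the condition $nh^{2r+1}\to\infty$ can be replaced by $nh=A\log n$, for all $r<\beta$ at once. If also $\alpha>\beta/(2\beta+1)$, the rates are minimax. For example, $\beta=4$ and $\alpha=0.45$ give mean-square errors $O(n^{-8/9})$, $O(n^{-2/3})$ and $O(n^{-4/9})$ for the triplet.

2. This order cannot be lowered for any kernel satisfying (3). Below a small multiple of $n^{-1}\log n$, the integrated mean-square errors of $\lambda_n'$ and $\lambda_n''$ tend to infinity at every density of the class, even if the bandwidths are chosen with knowledge of that density.

3. The tail exponent $1/2$ is critical. For the kernel (4) the smallest order becomes $n^{-1}\log^2n$ there. For larger exponents, and in particular for the normal kernel, no order $n^{-1}\log^pn$ suffices.

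These results determine orders, not constants. The constant $A$ produced by the proof is very large, and the rule uses $\beta$ and $B$. The construction thus marks the limit of the method and is not proposed for routine calculation. The exact order for $\alpha>1/2$ is not determined here.
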